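# Inexact Class Probability Matching for Instance-Optimal Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label shift adaptation from source label counts and the outputs of a calibrated network on target data. Class probability matching (CPM) estimates the class probability ratios from one equation per class. When these equations have a nonnegative root, CPM coincides with the EM estimator. Otherwise EM discards the equations of the classes it declares absent, and we ask what those equations are worth. They can reduce the number of source labels to the square root of the number that EM needs. We construct a convex matching estimator that attains the local two-point lower bound on every instance and for all sample sizes, up to a sample-size factor depending only on a lower bound $\tau$ on the network's outputs. No linear independence assumption is needed. We also determine the price of efficient computation. In terms of an identification margin $\rho$, and up to factors polynomial in the number of balanced classes, exact CPM needs $\rho^{-2}$ labels, our estimator $\tau^{-2}\rho^{-2}$, and EM $\tau^{-2}\rho^{-4}$. The bound for EM is sharp, and no polynomial-time learner improves on ours unless $\mathrm{NP}=\mathrm{RP}$.

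## 1 Introduction

Under label shift, a source distribution $P$ and a target distribution $Q$ share their class-conditional distributions but not their class probabilities. A network trained on $P$ is adapted by reweighting its outputs with the ratios $w_y^*=q(y)/p(y)$, which must be estimated without target labels.

One line of work maximizes a likelihood. The EM estimator of Saerens et al. (2002) performs very well with calibrated networks (Alexandari et al., 2020). Garg et al. (2020) bound its error through the smallest eigenvalue of the likelihood Hessian. Lecestre (2025) gives non-asymptotic bounds under linear independence, with a squared error that is linear in the level of contamination.

A second line of work matches moments, usually computed from source features (Lipton et al., 2018; Dussap et al., 2023; Tian et al., 2023). Wen, Betken and Hang (2024) introduced class probability matching, which needs only the source label frequencies once the network is trained. Their bounds, and those for the kernel version (Wen et al., 2023), also rest on linear independence. None of these results separates CPM from EM.

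In fact, the CPM equations are the stationarity equations of the EM likelihood. The two methods can differ only when EM sets a weight to zero, which happens when classes are rare or absent in the target. EM then drops the equations of those classes, whereas CPM keeps all equations in a least-squares fit. In this paper we determine what is gained by keeping them. Our contributions are the following.

*(i)* We propose a convex form of CPM and prove that it is instance-optimal for all source and target sample sizes, simultaneously for all metric losses.

*(ii)* We prove that EM is not instance-optimal. With three classes it can need the square of the number of labels that CPM needs, and this is the largest possible gap. The same quadratic gap holds for the tolerated contamination of the target, even when $p(y)$ is known exactly.

*(iii)* We prove a computational–statistical gap that applies to every learner with these inputs. Our convex estimator matches the lower bound up to a fixed power of the number of classes.

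## 2 Preliminaries

### 2.1 Label Shift

Let $K\ge2$ be the number of classes, $\Delta$ the probability simplex in $\mathbb R^K$, and $\mathcal W:=[0,\infty)^K\setminus\{0\}$. We assume $Q(dx,y)=w_y^*P(dx,y)$ with $w^*\in\mathcal W$, so target classes may be absent. We write $p_y:=P(Y=y)$ and $\lambda:=\min_y p_y$.

For a network $f:\mathcal X\to\Delta$ and weights $w$, the adapted predictor is $w_yf_y/(w\cdot f)$. It depends only on the *direction* $\theta:=w/\|w\|_1$. Our goal is therefore the direction $\theta^*$ of $w^*$, which equals $(q(y))_y$ when the source is uniform.

For finite measures we write $h^2(\nu,\nu'):=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The letters $C$ and $c$ denote positive universal constants.

### 2.2 Calibrated Networks

**Assumption 2.1 (Calibration and floor).** The network is fixed, satisfies $P(Y=y\mid f(X))=f_y(X)$, and takes values in $\Delta_\tau:=\{f\in\Delta:\min_y f_y\ge\tau\}$ for some $\tau>0$.

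A floor is also used in the proofs of Wen et al. (2024). It implies $\lambda\ge\tau$ and $K\le1/\tau$.

Let $\mu$ be the law of $f(X)$ under $Q$. We observe the frequencies $\widehat p$ of $n_p$ independent source labels and, independently, the empirical law $\widehat\mu$ of $n_q$ draws from $\mu$. For a finite nonzero measure $\nu$ on $\Delta_\tau$ and $w\in\mathcal W$, let
$$
\Phi_\nu(w):=\int\frac{f}{w\cdot f}\,d\nu(f),\qquad \pi_\nu(w):=\frac{\Phi_\nu(w)}{\|\Phi_\nu(w)\|_1}.
$$
We abbreviate $\Phi:=\Phi_\mu$ and $\widehat\Phi:=\Phi_{\widehat\mu}$, and write $\widehat{\mathbb E}$ for expectation under $\widehat\mu$. The density of $\mu$ with respect to the source law of $f(X)$ is $w^*\cdot f$. This gives the matching equations of Wen et al. (2024):
$$
\Phi(w^*)=p. \tag{1}
$$

## 3 Inexact Matching Framework

**Revisit of CPM and EM.** The two estimators are
$$
w^{\rm CPM}\in\arg\min_{w\in\mathcal W}\|\widehat\Phi(w)-\widehat p\|_2,\qquad
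\widetilde w\in\arg\max_{w\in\mathcal W}\ \widehat{\mathbb E}\log(w\cdot f)-w\cdot\widehat p .
$$
Wen et al. state the first problem over $\mathbb R^K$. We keep only nonnegative weights, so that the adapted predictor is a probability vector. If some $\widehat p_y$ vanishes, estimators that use $\widetilde w$ may return any value.

The second problem is concave, and its solutions are characterized by
$$
\widehat\Phi_y(\widetilde w)\le\widehat p_y\ \text{ for all }y,\quad\text{with equality if }\widetilde w_y>0. \tag{2}
$$
In particular $\widetilde w\cdot\widehat p=\widetilde w\cdot\widehat\Phi(\widetilde w)=1$.

**Proposition 3.1 (Exact matching is EM).** *If $\widehat\Phi(w)=\widehat p$ has a root in $\mathcal W$, then the CPM solutions and the EM solutions are both exactly the roots.*

**Backward error.** To treat the remaining case, we use the exact-fit observation of Tasche (2014) in the following form.

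**Proposition 3.2 (Exact fit).** *For every probability measure $\mu$ on $\Delta_\tau$ and every $\theta\in\Delta$, there is a label shift problem satisfying Assumption 2.1 with target output law $\mu$, direction $\theta$, and source class probabilities $\pi_\mu(\theta)$.*

We call such a pair $(\mu,\theta)$ an *instance*. Every estimate is thus exactly right for some source prior. Its *backward error*
$$
\beta(w):=\|\pi_\mu(w)-p\|_1
$$
is the distance of that prior from the true one. The true instance has *margin at least* $\rho\in(0,1]$ if, for all $\theta\in\Delta$,
$$
\beta(\theta)<\rho\quad\Longrightarrow\quad\|\theta-\theta^*\|_1\le1/10.
$$

**A local benchmark.** Following Donoho and Liu (1991) and Cai and Low (2015), we measure the difficulty of a single instance by a modulus of continuity. For a pseudometric $d$ on $\Delta$, let $\omega_d(n_p,n_q)$ be the supremum of $d(\theta,\theta^*)$ over all instances $(\mu',\theta)$ with
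$$
n_p\,h^2\big(p,\pi_{\mu'}(\theta)\big)+n_q\,h^2(\mu,\mu')\le1/9. \tag{3}
$$
Under Eq. (3), the two laws of the data are within total variation $1/3$. By Le Cam's argument, every estimator has error at least $d(\theta,\theta^*)/2$ with probability at least $1/3$ on one of the two instances. This holds even for an estimator designed for that pair.

## 4 Convex Class Probability Matching Algorithm

**A convex majorant.** Given an EM solution $\widetilde w$, put $r_w:=(w\cdot f)/(\widetilde w\cdot f)$. The identity $1/r=2-r+(r-1)^2/r$ gives $\widehat\Phi=L+R$, where
$$
L(w):=\widehat{\mathbb E}\Big[\frac{f}{\widetilde w\cdot f}\,(2-r_w)\Big],\qquad
R(w):=\widehat{\mathbb E}\Big[\frac{f}{\widetilde w\cdot f}\,\frac{(r_w-1)^2}{r_w}\Big].
$$
The map $L$ is affine, and the coordinates of $R$ are nonnegative and convex.

**Weighting the equations.** Label counts are noisy in every direction along the simplex. The target sample is noisy only in directions spanned by the network's outputs. For $\gamma\ge0$ we therefore set $\widehat V:=I+\gamma\,\widehat{\mathbb E}[ff^\top]$. With the convention $\|u\|_V:=(u^\top V^{-1}u)^{1/2}$, define
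$$
\widehat w_\gamma\in\arg\min_{w\in\mathcal W}J(w),\qquad J(w):=\|L(w)-\widehat p\|_{\widehat V}+\|R(w)\|_1. \tag{4}
$$
The function $J$ is convex, majorizes $\|\widehat\Phi(w)-\widehat p\|_{\widehat V}$, and tends to infinity as $\|w\|_1$ tends to $0$ or $\infty$. Thus Eq. (4) is a single majorization–minimization step (Hunter and Lange, 2004), started at EM.

---

**Algorithm 1** Convex Class Probability Matching

**Input:** Label frequencies $\widehat p$, target outputs $\widehat\mu$, and $\gamma$ (by default $\min\{n_p/n_q,\,n_q\}$).

1. Compute an EM solution $\widetilde w$.
2. Compute $\widehat w_\gamma$ by Eq. (4).

**Output:** The direction $\widehat\theta_\gamma$ of $\widehat w_\gamma$ and the classifier $\arg\max_y\widehat\theta_{\gamma,y}f_y(x)$.

---

**Comparison with CPM and EM.** Unlike CPM, Algorithm 1 consists of convex programs. Inverse-polynomial accuracy suffices (Remark A.2), so it runs in time polynomial in $n_p$, $n_q$ and $1/\tau$. Unlike EM, it penalizes $\widehat\Phi_y(w)<\widehat p_y$ even when $w_y=0$.

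## 5 Theoretical Results

Assumption 2.1 holds throughout this section. Our first result also requires $\lambda\ge2\tau$, which can always be arranged by halving $\tau$.

**Theorem 5.1 (Instance Optimality).** *Let $\lambda\ge2\tau$. There is a number $A=C\tau^{-C}$ such that, for every instance and all $n_p,n_q\ge1$, Algorithm 1 with the default $\gamma$ satisfies, with probability at least $0.9$,*
$$
d(\widehat\theta_\gamma,\theta^*)\le\omega_d(n_p/A,\ n_q/A)\qquad\text{for every pseudometric }d.
$$

The factor $A$ involves no eigenvalue, so the theorem covers nearly dependent and dependent classes. The proof constructs a statistically nearby instance for which $\widehat\theta_\gamma$ is exactly right.

The next result compares the three estimators. It is deterministic, and its first bound is the standard argument for minimum distance estimators (Donoho and Liu, 1988).

**Theorem 5.2 (Backward Error Bounds).** *Let $\widehat p\in\Delta$ and the probability measure $\widehat\mu$ on $\Delta_\tau$ be arbitrary. Put $\zeta:=\sup_{\theta\in\Delta}\|\widehat\Phi(\theta)-\Phi(\theta)\|_1$ and $\varepsilon:=\|\widehat p-p\|_1+\zeta$. Then $\beta(w^{\rm CPM})\le4\sqrt K\,\varepsilon$. If $\varepsilon\le\lambda$ and $\gamma\le1$, then also*
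$$
\beta(\widehat w_\gamma)\le\frac{13\sqrt K\,\varepsilon}{\lambda\tau},\qquad
\beta(\widetilde w)\le5\sqrt{\frac{\varepsilon}{\lambda\tau}}.
$$

Replacing a fraction $\kappa$ of $\mu$ by arbitrary outputs in $\Delta_\tau$ gives $\zeta\le2\kappa/\tau$. The theorem therefore also covers violations of the label shift assumption.

**Corollary 5.3 (Label Complexity).** *Let the margin be at least $\rho$. Each estimator below returns a direction within $\ell_1$-distance $1/10$ of $\theta^*$, with probability at least $0.9$, once $\min\{n_p,\tau^4n_q\}$ exceeds the stated value.*

| CPM, solved exactly | Algorithm 1 with $\gamma\le1$ | EM |
|---|---|---|
| $CK^2\rho^{-2}$ | $CK^2\lambda^{-2}\,\tau^{-2}\rho^{-2}$ | $CK\lambda^{-2}\,\tau^{-2}\rho^{-4}$ |

We now show that the powers of $\rho$ and $\tau$ in each column are sharp.

**Sharpness for CPM.** If the margin condition fails at $\rho$, some $\theta$ at distance more than $1/10$ from $\theta^*$ has $h^2(p,\pi_\mu(\theta))\le\rho^2/\lambda$. The instance $(\mu,\theta)$ then satisfies Eq. (3) for all $n_p\le\lambda\rho^{-2}/9$ and all $n_q$.

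**Sharpness for EM.** Three classes suffice.

**Theorem 5.4 (Quadratic Loss of EM).** *For all $\sigma\in(0,1/5]$ and $\delta\in(0,1]$ there is an instance with $K=3$, $\lambda\ge1/5$, $\tau=\sigma/2$, margin at least $\delta/2000$, and $q(1)=1$, with the following properties.*

*(a) If $C\delta^{-2}\le n_p\le c\,\sigma^{-2}\delta^{-4}$ and $n_q\ge C\sigma^{-1}\delta^{-2}$, then $\widetilde w_1=0$ with probability at least $0.4$.*

*(b) If $\widehat p=p$, and $\widehat\mu$ is obtained by replacing a fraction $\kappa\in(5\sigma\delta^2,1)$ of $\mu$ by the output $(1/4,1/2,1/4)$, then $\widetilde w_1=0$.*

*(c) EM does not satisfy Theorem 5.1 for any $A$ depending only on $\tau$.*

When $\widetilde w_1=0$, EM misclassifies every target example.

**Sharpness for all efficient learners.** For integers $a\ge2$ and $b\ge13$, let $\mathcal I_{a,b}$ consist of the instances, with any number $K$ of classes, for which

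- $\lambda\ge1/(4K)$, the floor is $K^{-a}$, and the margin is at least $K^{-b}$;
- some class $y^*$ has $\theta^*_{y^*}\ge0.95$ and $q(y^*)\ge0.95$.

**Theorem 5.5 (Computational–Statistical Gap).** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in $K$ outputs $y^*$ with probability at least $0.6$ on every instance of $\mathcal I_{a,b}$, given $K^{2a+2b-29}$ source labels and any polynomial number of target outputs.*

In particular, no such learner estimates $\theta^*$ to within $1/2$ with probability $0.6$, or reaches expected target accuracy $2/3$. By Corollary 5.3, exact CPM finds $y^*$ from $CK^{2b+2}$ labels, and Algorithm 1 from $CK^{2a+2b+4}$. Since $a$ and $b$ are arbitrary, the price of polynomial time is exactly $\tau^{-2}$, up to a fixed power of $K$.

The proof uses the self-reduction of Selman (1979). For sample–time tradeoffs derived from NP-hardness in PAC learning, see Blanc et al. (2025). The results of this section are proved in Appendices B and C.

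## 6 Example

We describe the instance of Theorem 5.4. Since $f/(w\cdot f)$ is unchanged when $f$ is rescaled, we specify outputs up to a positive factor.

**Setup.** Let $\ell:=(\sigma,\ \sigma(1+\delta),\ 1)$. Let $\mu$ put masses proportional to $1$ and $\sigma$ on the outputs $\mathbf 1=(1,1,1)$ and $\ell$, and let $\theta^*=e_1$. For $\theta\in\Delta$,
$$
\Phi(\theta)\propto\mathbf 1+t(\theta)\,\ell,\qquad t(\theta):=\frac1{1+\delta\theta_2+(1/\sigma-1)\theta_3},\qquad p\propto\mathbf 1+\ell. \tag{5}
$$
Classes 1 and 2 are nearly identical. Class 3 is different from both and absent from the target.

**The value of the absent class.** Moving $\theta$ from $e_1$ to $e_2$ changes $\Phi_2/\Phi_1$ by order $\sigma\delta^2$, but changes $\Phi_3/\Phi_1$ by order $\delta$. The latter change is a decrease, which Eq. (2) permits for a class of weight zero. EM must therefore decide between classes 1 and 2 from the second-order signal, while CPM uses the first-order one.

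For $\sigma=1/5$, CPM classifies the target perfectly from $O(\delta^{-2})$ observations and tolerates contamination of order $\delta$. EM needs order $\delta^{-4}$ labels and fails under contamination of order $\delta^2$.

## 7 Conclusion

Class probability matching differs from EM only through the equations of classes that EM declares absent. These equations can save a square root in source labels. One convex step after EM uses them optimally on every instance, up to a factor depending on the network's floor, and efficient learners cannot avoid such a dependence.

Our optimality statements concern learners that know the source through the network and label counts. Source features can give more information, and they make the instances of Theorem 5.5 easy. We have not optimized the power of $1/\tau$ in Theorem 5.1. We report no experiments, and we do not claim to explain those of Wen et al. (2024), whose implementation uses a differently weighted objective.

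## A Proofs Related to Sections 3 and 4

*Proof of Proposition 3.1.* If a root exists, the CPM minimum is zero, so the CPM solutions are the roots. Every root satisfies Eq. (2). By strict concavity of the logarithm, all EM solutions have the same values $\widetilde w\cdot f$, $\widehat\mu$-almost surely. They therefore have the same $\widehat\Phi(\widetilde w)$, so all of them are roots. ∎

*Proof of Proposition 3.2.* Take $\mathcal X=\Delta_\tau$ and let the network be the identity. Put $w:=\|\Phi_\mu(\theta)\|_1\theta$ and $P(df,y):=f_y\,\mu(df)/(w\cdot f)$. Then $P$ has label marginal $\Phi_\mu(w)=\pi_\mu(\theta)$ and posterior $f$. The measure $Q(df,y):=w_yP(df,y)$ has feature marginal $\mu$. ∎

We will use two elementary facts. First, for a finite measure $\nu$, weights $w,w'\in\mathcal W$ and $r:=(w\cdot f)/(w'\cdot f)$, expanding the product gives
$$
(w'-w)\cdot\big(\Phi_\nu(w)-\Phi_\nu(w')\big)=\int\frac{(r-1)^2}{r}\,d\nu. \tag{6}
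$$
This identity underlies Theorem 3.1 of Wen et al. (2024). Second, for $u,v\in\mathcal W$, the triangle inequality gives
$$
\Big\|\frac{u}{\|u\|_1}-\frac{v}{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}. \tag{7}
$$

**Lemma A.1.** *Let $\min_y\widehat p_y>0$. Put $\xi:=\widehat\Phi(w^*)-\widehat p$ and $D:=\widehat{\mathbb E}[(r_{w^*}-1)^2/r_{w^*}]$. Then*

*(a) $D\le(\widetilde w-w^*)\cdot\xi$;*

*(b) $\|\widehat\Phi(\widetilde w)-\widehat\Phi(w^*)\|_1\le\sqrt{D/\tau}$;*

*(c) $\|\widehat\Phi(\widehat w_\gamma)-\widehat p\|_{\widehat V}\le J(\widehat w_\gamma)\le\|\xi\|_{\widehat V}+2D/\tau$.*

*Proof.* Since $w^*\cdot p=\widetilde w\cdot\widehat p=1$, both weights have $\ell_1$-norm at least one. Hence $\psi:=1/(w^*\cdot f)$ and $\widetilde\psi:=1/(\widetilde w\cdot f)$ are at most $1/\tau$.

(a) By Eq. (6),
$$
D=(\widetilde w-w^*)\cdot\xi+(\widetilde w-w^*)\cdot\big(\widehat p-\widehat\Phi(\widetilde w)\big).
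$$
By Eq. (2), the last term equals $-w^*\cdot(\widehat p-\widehat\Phi(\widetilde w))\le0$.

(b) We have $D=\widehat{\mathbb E}[(\widetilde\psi-\psi)^2/(\psi\widetilde\psi)]$ and $\widehat{\mathbb E}\widetilde\psi=\|\widehat\Phi(\widetilde w)\|_1\le1$. By the Cauchy–Schwarz inequality, the left side of (b) is at most
$$
\widehat{\mathbb E}|\widetilde\psi-\psi|\le\big(D\,\widehat{\mathbb E}[\psi\widetilde\psi]\big)^{1/2}\le\sqrt{D/\tau}.
$$

(c) The first inequality follows from $\widehat\Phi=L+R$ and $\|\cdot\|_{\widehat V}\le\|\cdot\|_1$. For the same reason, $J(\widehat w_\gamma)\le J(w^*)\le\|\xi\|_{\widehat V}+2\|R(w^*)\|_1$. Finally, $\widetilde\psi\le1/\tau$ gives $\|R(w^*)\|_1\le D/\tau$. ∎

**Remark A.2.** Suppose only that $\widetilde w\cdot\widehat p=1$, that $\widehat\Phi(\widetilde w)\le(1+\kappa)\widehat p$ coordinatewise, and that $J$ is minimized to within $\kappa$. The same proof gives (a) with an extra term $\kappa/\lambda$ and (c) with an extra term $\kappa$. The analysis of Algorithm 1 uses optimality only through (a) and (c).

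## B Proofs Related to Section 5

**Lemma B.1.** *If $\widehat\mu$ is the empirical law of $n_q$ draws from $\mu$ and $g\in L^2(\mu)$, then*
$$
\mathbb E\sup_{\theta\in\Delta}\Big|\int\frac{g}{\theta\cdot f}\,d(\widehat\mu-\mu)\Big|\le6\tau^{-2}\sqrt{\mathbb E_\mu g^2/n_q}.
$$

*Proof.* Let $s_i$ be independent random signs. We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12): if each $\varphi_i$ is $\Lambda$-Lipschitz and vanishes at zero, then for every bounded set $T$,
$$
\mathbb E\sup_{t\in T}\Big|\sum_i s_i\varphi_i(t_i)\Big|\le2\Lambda\,\mathbb E\sup_{t\in T}\Big|\sum_i s_it_i\Big|.
$$
Denote the draws by $f^{(i)}$, and put $g_i:=g(f^{(i)})$ and $\varphi(t):=1/\max\{t,\tau\}-1/\tau$. The functions $\varphi_i(t):=g_i\varphi(t/g_i)$, with $\varphi_i:=0$ if $g_i=0$, are $\tau^{-2}$-Lipschitz and vanish at zero. Moreover,
$$
g_i/(\theta\cdot f^{(i)})=g_i/\tau+\varphi_i\big(g_i\,\theta\cdot f^{(i)}\big).
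$$
By symmetrization and contraction, the expectation in the lemma is at most
$$
\frac2{n_q}\Big(\tau^{-1}\,\mathbb E\Big|\sum_is_ig_i\Big|+2\tau^{-2}\,\mathbb E\Big\|\sum_is_ig_if^{(i)}\Big\|_2\Big).
$$
Both expectations are at most $\sqrt{n_q\mathbb E_\mu g^2}$, because $\|f\|_2\le1$. ∎

### B.1 Proof of Theorem 5.1

In this proof, $\lesssim$ hides factors of the form $C\tau^{-C}$, which include powers of $K$ and $1/\lambda$. Write $\widehat w:=\widehat w_\gamma$. It suffices to show that, with probability at least $0.9$, there is a probability measure $\mu'$ on $\Delta_\tau$ with
$$
n_p\,h^2\big(p,\pi_{\mu'}(\widehat w)\big)+n_q\,h^2(\mu,\mu')\lesssim1. \tag{8}
$$
Put $n:=\min\{n_p,n_q^2\}$ and $\varepsilon_n:=n^{-1/2}$. Then
$$
\gamma=n/n_q\le n_q,\qquad \gamma\varepsilon_n^2=1/n_q\le\varepsilon_n .
$$
If $n_p\lesssim1$, then $\mu'=\mu$ satisfies Eq. (8) for any $\widehat w$. If $n_q\lesssim1$, the point mass at $p$ does. We may therefore assume that $\varepsilon_n$ is below any prescribed threshold of the form $c\tau^C$.

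*Step 1: Concentration.* Let $V:=I+\gamma\,\mathbb E_\mu[ff^\top]$. Then $\mathbb E_\mu\|V^{-1/2}f\|_2^2\le K/\gamma$. Applying Lemma B.1 to the coordinates of $V^{-1/2}f$ and summing gives
$$
\mathbb E\sup_{\theta\in\Delta}\|\widehat\Phi(\theta)-\Phi(\theta)\|_V\le6\tau^{-2}K\varepsilon_n .
$$
Also $\mathbb E\|\widehat p-p\|_2\le\varepsilon_n$ and $\mathbb E\operatorname{tr}(V^{-1}\widehat V)=K$.

For the reverse comparison of $V$ and $\widehat V$, we use exchangeability as in Mourtada and Rosasco (2022). Let $f'$ be a further independent draw from $\mu$, and put $\widehat V_+:=\widehat V+(\gamma/n_q)f'f'^\top$. Since $\gamma\le n_q$, we have $\widehat V_+\preceq2\widehat V$. Therefore
$$
\mathbb E\operatorname{tr}(\widehat V^{-1}V)\le K+2\gamma\,\mathbb E\big[f'^\top\widehat V_+^{-1}f'\big]
=K+\frac{2n_q}{n_q+1}\,\mathbb E\operatorname{tr}\big(\widehat V_+^{-1}(\widehat V_+-I)\big)\le3K .
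$$
By Markov's inequality, with probability at least $0.9$,
$$
\sup_{\theta\in\Delta}\|\widehat\Phi(\theta)-\Phi(\theta)\|_V+\|\widehat p-p\|_2\lesssim\varepsilon_n,\qquad
\|\cdot\|_V\lesssim\|\cdot\|_{\widehat V}\lesssim\|\cdot\|_V. \tag{9}
$$
We work on this event. There $\widehat p_y\ge\lambda/2$ for all $y$, so all coordinates of $\widetilde w$ and $w^*$ are at most $2/\lambda$.

*Step 2: The population mismatch is small.* By Eqs. (1) and (9) and $\|w^*\|_1\ge1$, we have $\|\xi\|_{\widehat V}\lesssim\varepsilon_n$. Put $v:=\widetilde w-w^*$. Then $\|v\|_2\lesssim1$. Since
$$
D=\widehat{\mathbb E}\,\frac{(v\cdot f)^2}{(\widetilde w\cdot f)(w^*\cdot f)},
$$
we also have $\widehat{\mathbb E}(v\cdot f)^2\lesssim D$. Lemma A.1(a) gives
$$
D\le\|\xi\|_{\widehat V}\sqrt{v^\top\widehat Vv}\lesssim\varepsilon_n+\sqrt{\gamma\varepsilon_n^2D}\le\varepsilon_n+\sqrt{\varepsilon_nD}.
$$
Hence $D\lesssim\varepsilon_n$, and Lemma A.1(c) gives $J(\widehat w)\lesssim\varepsilon_n$.

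In particular $\widehat{\mathbb E}[(r_{\widehat w}-1)^2/r_{\widehat w}]\lesssim\varepsilon_n$, so $r_{\widehat w}\in[1/2,2]$ at some sample point. This implies $1\lesssim\|\widehat w\|_1\lesssim1$. Lemma A.1(c), Eq. (9) and the homogeneity of $\Phi$ now give
$$
\|\Phi(\widehat w)-p\|_V\lesssim\varepsilon_n .
$$

*Step 3: Tilting the target.* Put $u:=V^{-1}(\Phi(\widehat w)-p)$. Then
$$
\Phi(\widehat w)-p=u+\gamma\,\mathbb E_\mu[(u\cdot f)f],\qquad \|u\|_2^2+\gamma\,\mathbb E_\mu(u\cdot f)^2\lesssim\varepsilon_n^2 .
$$
Let $g:=\gamma(u\cdot f)(\widehat w\cdot f)$ and $\nu:=(1-g)_+\,\mu$. Since $|1-\sqrt{(1-g)_+}|\le|g|$,
$$
h^2(\mu,\nu)\le\mathbb E_\mu g^2\lesssim\gamma\varepsilon_n^2=1/n_q .
$$
Using $(1-g)_+=1-g+(g-1)_+$ and $(g-1)_+\le g^2$, we obtain
$$
z:=\Phi_\nu(\widehat w)-p=u+\mathbb E_\mu\frac{(g-1)_+\,f}{\widehat w\cdot f},\qquad \|z\|_1\lesssim\varepsilon_n .
$$
Normalizing a nonzero measure to mass one leaves $\pi$ unchanged and at most doubles its distance $h$ from $\mu$.

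If $n_p\le n_q^2$, let $\mu'$ be the normalization of $\nu$. By Eq. (7), $h^2(p,\pi_{\mu'}(\widehat w))\le4\|z\|_1^2/\lambda\lesssim1/n_p$, which proves Eq. (8). The same choice works whenever $z=0$.

*Step 4: Removing the residual.* Let $n_p>n_q^2$ and $z\ne0$, so that $\varepsilon_n=1/n_q$. Put $s:=4\|z\|_1/\lambda\le1/2$ and $x:=sp-(1-s)z$. Then $x_y\ge3s\lambda/4$ and $\|x\|_1\le9s/8$. As $\lambda\ge2\tau$, the vector $x/\|x\|_1$ lies in $\Delta_\tau$.

Let $\nu'$ be $(1-s)\nu$ plus an atom of mass $\widehat w\cdot x$ at this vector. Then
$$
\Phi_{\nu'}(\widehat w)=(1-s)(p+z)+x=p,\qquad h^2(\nu,\nu')\le s\,\nu(\Delta_\tau)+\widehat w\cdot x\lesssim1/n_q .
$$
The normalization of $\nu'$ therefore satisfies Eq. (8). ∎

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* For $\theta\in\Delta$ we have $\|\Phi(\theta)\|_1\ge1$. Applying Eq. (7) twice gives, for every $w\in\mathcal W$,
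$$
\beta(w)\le2\|\widehat\Phi(w)-p\|_1+2\zeta\le2\|\widehat\Phi(w)-\widehat p\|_1+2\varepsilon. \tag{10}
$$
Since $\|w^*\|_1\ge1$, we have $\|\widehat\Phi(w^*)-p\|_1\le\zeta$ and $\|\xi\|_1\le\varepsilon$. By optimality, $\|\widehat\Phi(w^{\rm CPM})-\widehat p\|_2\le\varepsilon$. Eq. (10) then gives the first bound.

If $\varepsilon\le\lambda$, then $\widehat p_y\ge\lambda/2$ and $\|\widetilde w-w^*\|_\infty\le2/\lambda$. Lemma A.1(a) gives $D\le2\varepsilon/\lambda$. For $\gamma\le1$ we have $\|\cdot\|_1\le\sqrt{2K}\|\cdot\|_{\widehat V}$. Lemma A.1(b), (c) and Eq. (10) yield
$$
\beta(\widehat w_\gamma)\le2\sqrt{2K}\Big(\varepsilon+\frac{4\varepsilon}{\lambda\tau}\Big)+2\varepsilon,\qquad
\beta(\widetilde w)\le2\sqrt{\frac{2\varepsilon}{\lambda\tau}}+4\varepsilon .
$$
The stated bounds follow from $\lambda\tau\le1/4$ and $\varepsilon\le1$. ∎

*Proof of Corollary 5.3.* We have $\mathbb E\|\widehat p-p\|_1\le\sqrt{K/n_p}$. Lemma B.1 with $g=f_y$, summed over $y$, gives $\mathbb E\zeta\le6\tau^{-2}\sqrt{K/n_q}$. By Markov's inequality,
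$$
\varepsilon\le70\sqrt{K/\min\{n_p,\tau^4n_q\}}
$$
with probability at least $0.9$. For each stated sample size, the corresponding bound of Theorem 5.2 applies and is smaller than $\rho$. ∎

### B.3 Proof of Theorem 5.5

Exact Cover asks whether $Mz=\mathbf 1$ has a solution $z\in\{0,1\}^m$, for a given $0$–$1$ matrix $M$. It is NP-complete (Karp, 1972). By adding unused variables, we may assume that $m$ is large and at least the number of rows. We will append at most $m$ equations that fix single variables. We therefore consider systems $Mz=v$ with $0$–$1$ entries and at most $2m$ rows. All $O(\cdot)$ constants below are universal.

*Step 1: Construction.* Fix a variable $k$. There are $K=2m+2$ classes: two classes $\circ$ and $\bullet$, and the *literals* $(j,0)$ and $(j,1)$ for $j\le m$. Put
$$
\sigma:=2K^{1-a},\qquad\eta:=K^{13-b},\qquad s_k:=0.99,\qquad s_j:=s:=\frac{0.01}{m-1}\quad(j\ne k).
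$$
Note that $\sigma,\eta\le1$. For $z\in\{0,1\}^m$, let $\theta^z\in\Delta$ put weight $s_j$ on $(j,z_j)$ for each $j$.

Consider the trivial condition $0=0$, together with
$$
\theta_{(j,0)}+\theta_{(j,1)}=s_j\quad\text{for all }j,\qquad
\sum_jM_{ij}\frac{s}{s_j}\,\theta_{(j,1)}=s\,v_i\quad\text{for all rows }i .
$$
Write these $N\le2K$ conditions as $g_i\cdot\theta=c_i$ for $0\le i<N$, with $g_0=0$ and $c_0=0$. Each $g_i$ lies in $[0,1]^K$ and vanishes at $\circ$ and $\bullet$, and each $c_i$ lies in $[0,1]$. If $Mz=v$, then $\theta^z$ satisfies all the conditions.

As in Section 6, we specify outputs up to scale. Let $\nu$ put mass $(1+c_i)/N$ on $\mathbf 1+g_i$ for each $i$, and mass $\eta\sigma/(2m)$ on $e_\circ+\sigma(\mathbf 1+e_l)$ for each literal $l$. Let $\mu$ be the normalization of $\nu$. All normalized outputs have entries at least $\sigma/(2K)=K^{-a}$. For $\theta\in\Delta$,
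$$
\Phi_\nu(\theta)=\frac1N\sum_i\frac{1+c_i}{1+g_i\cdot\theta}(\mathbf 1+g_i)+\frac{\eta}{2m}\sum_l\frac{e_\circ+\sigma(\mathbf 1+e_l)}{1+\theta_l+\theta_\circ/\sigma}. \tag{11}
$$
Every coordinate lies in $[1/2,6]$. Coordinate $\circ$ exceeds coordinate $\bullet$ by $\eta G(\theta)$, where
$$
G(\theta):=\frac1{2m}\sum_l\frac1{1+\theta_l+\theta_\circ/\sigma},\qquad
G(\theta^z)=G^*:=\frac1{2m}\sum_j\Big(1+\frac1{1+s_j}\Big)\ \text{ for all }z .
$$

Suppose that $z$ solves the system, and take $\theta^*:=\theta^z$ and $y^*:=(k,z_k)$. The coordinates of $\Phi^*:=\Phi_\nu(\theta^*)$ lie in $[1,4]$. Hence $\lambda\ge1/(4K)$ and $q(y^*)\ge0.99/1.03>0.95$.

*Step 2: The labels can be simulated.* Let $p^0\in\Delta$ be proportional to $N^{-1}\sum_i(\mathbf 1+g_i)+\eta G^*e_\circ$, a vector with entries at least one. It can be computed without knowing $z$.

By Eq. (11), $\Phi^*$ exceeds this vector by between $0$ and $2\eta\sigma$ in each coordinate. Hence $|p_y/p_y^0-1|\le2\eta\sigma$ for all $y$, and $h^2(p,p^0)\le4\eta^2\sigma^2$. For $n_p=K^{2a+2b-29}$, the laws of $n_p$ labels from $p$ and from $p^0$ differ in total variation by at most $2\eta\sigma\sqrt{n_p}=4K^{-1/2}$.

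*Step 3: The margin.* Suppose that all solutions of the system agree in coordinate $k$. We show that the margin is at least $K^{-b}$, so that the instance lies in $\mathcal I_{a,b}$.

Let $\theta\in\Delta$ satisfy $\beta:=\beta(\theta)<K^{-b}=\eta K^{-13}$, and put $\alpha:=K^{-11/2}$. With $t:=\|\Phi_\nu(\theta)\|_1/\|\Phi^*\|_1\in[1/8,6]$, we have
$$
\|\Phi_\nu(t\theta)-\Phi^*\|_1=\|\Phi^*\|_1\,\beta\le4K\beta. \tag{12}
$$
Apply Eq. (6) with $w=t\theta$ and $w'=\theta^*$. Its left side is at most $24K\beta$. The output $\mathbf 1+g_i$ has mass at least $1/(2K)$, and the ratio there is $r_i=t(1+g_i\cdot\theta)/(1+c_i)\le12$. Thus $|r_i-1|\le24K\sqrt\beta\le24\alpha$ for every $i$. Since $r_0=t$,
$$
|t-1|=O(\alpha),\qquad|g_i\cdot\theta-c_i|=O(\alpha)\quad\text{for all }i. \tag{13}
$$

Coordinates $\circ$ and $\bullet$ of Eq. (12) give $|G(\theta)/t-G^*|\le4K\beta/\eta=O(\alpha)$. Hence $G(\theta)\ge G^*-O(\alpha)$. On the other hand, for $x,x'\in[0,1]$,
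$$
1+\frac1{1+x+x'}-\frac1{1+x}-\frac1{1+x'}=\frac{xx'(2+x+x')}{(1+x+x')(1+x)(1+x')}\ge\frac{xx'}4 .
$$
Together with $\theta_\circ\ge0$ and Eq. (13), this gives
$$
G(\theta)\le G^*+O(\alpha)-\frac1{8m}\sum_j\theta_{(j,0)}\theta_{(j,1)} .
$$
Therefore $\min\{\theta_{(j,0)},\theta_{(j,1)}\}=O(\sqrt{K\alpha})=O(K^{-9/4})$ for every $j$.

Let $z_j'$ index the larger of these two weights. By Eq. (13), $\theta$ and $\theta^{z'}$ differ by $O(K^{-9/4})$ at every literal. The row conditions in Eq. (13) then give
$$
|(Mz')_i-v_i|\le s^{-1}\big(m\,O(K^{-9/4})+O(\alpha)\big)=O(K^{-1/4}).
$$
The left side is an integer, so $Mz'=v$ for large $K$. Hence $z_k'=z_k$ and $\theta_{y^*}\ge0.98$. It follows that $\|\theta-\theta^*\|_1\le0.06$, as required.

*Step 4: Self-reduction.* Suppose that an algorithm as in the theorem exists. We stop it after its polynomial time bound on all inputs. For $k=1,\dots,m$, do the following.

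1. Build $\mu$ and $p^0$ from the current system and the variable $k$.
2. Run the algorithm $O(\log m)$ times on fresh samples from $\mu$ and $p^0$. These rational distributions can be sampled in polynomial time with exponentially small error.
3. Append the equation $z_k=0$ or $z_k=1$, according to which of $(k,0)$ and $(k,1)$ was output more often.

Assume that the current system is solvable. If its solutions disagree in coordinate $k$, either equation keeps it solvable. If they agree, Steps 1–3 show that each run outputs $y^*$ with probability at least $0.55$. By Hoeffding's inequality, the appended equation is then correct with probability at least $1-1/(3m)$.

For a solvable input we thus obtain a solution with probability at least $2/3$. We accept only after verifying the final assignment, so Exact Cover lies in RP. ∎

## C Proofs Related to Section 6

*Proof of Theorem 5.4.* We use the instance of Section 6. Since $\|\ell\|_1\le2$ and $t(\theta)\le1$, the floor is at least $\sigma/2$, and all coordinates of $\pi_\mu(\theta)$ are at least $1/5$. The ratios of the second and third coordinates of $\mathbf 1+t\ell$ to the first are
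$$
F_2(t):=1+\frac{\sigma\delta t}{1+\sigma t},\qquad F_3(t):=\frac{1+t}{1+\sigma t}.
$$
Both functions are increasing on $[0,\infty)$. On $[0,1]$ they satisfy $F_2'\le\sigma\delta$ and $F_3'\ge1/2$.

By Eq. (5), $1-t(\theta)\ge\delta(1-\theta_1)/2=\delta\|\theta-e_1\|_1/4$. Moreover, $F_3(1)-F_3(t(\theta))\le25\beta(\theta)$, because the coordinates of $p$ and $\pi_\mu(\theta)$ are at least $1/5$. Hence
$$
\beta(\theta)\ge\delta\|\theta-e_1\|_1/200, \tag{14}
$$
which gives the stated margin.

(a) Let $N_{\mathbf 1}$ and $N_\ell$ be the numbers of target outputs of each type. By Chebyshev's inequality, for $C$ large the following event has probability at least $0.95$: the numbers $N_{\mathbf 1}$ and $\widehat p_y$ are all positive, and
$$
\frac{N_\ell}{\sigma N_{\mathbf 1}}\ge1-\delta,\qquad\frac{\widehat p_3}{\widehat p_1}\ge F_3(1)-\delta .
$$
On this event, suppose that an EM solution has $\widetilde w_1>0$, and let $\widetilde\theta$ be its direction. Then $\widehat\Phi(\widetilde w)\propto\mathbf 1+T\ell$, where $T:=t(\widetilde\theta)N_\ell/(\sigma N_{\mathbf 1})$.

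If $\widetilde w_3=0$, then $t(\widetilde\theta)\ge1-\delta$, so $T\ge1-2\delta$. If $\widetilde w_3>0$, then Eq. (2) gives $F_3(T)=\widehat p_3/\widehat p_1$, so again $T\ge1-2\delta$. In both cases, Eq. (2) yields $\widehat p_2/\widehat p_1\ge F_2(T)\ge p_2/p_1-2\sigma\delta^2$. Consequently,
$$
\widehat p_2-\frac{p_2}{p_1}\,\widehat p_1\ge-2\sigma\delta^2 .
$$
The left side is the mean of $n_p$ independent, identically distributed, centered variables that are bounded by $5$ and have variance at least $1/5$. By the Berry–Esseen theorem, the inequality has probability at most
$$
\tfrac12+O\big(\sigma\delta^2\sqrt{n_p}+n_p^{-1/2}\big)\le0.55
$$
for suitable $c$ and $C$. Thus, with probability at least $0.4$, every EM solution has $\widetilde w_1=0$.

(b) Put $\eta:=(1+\sigma)\kappa/(1-\kappa)>5\sigma\delta^2$ and $u:=\delta/(1+\delta)$. Then $\widehat\Phi(e_2)\propto\mathbf 1+(1-u)\ell+\eta(1/2,1,1/2)$. The ratios $\widehat\Phi_y(e_2)/p_y$ for $y=1,2,3$ are proportional to
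$$
1-\frac{u\sigma}{1+\sigma}+\frac{\eta}{2(1+\sigma)},\qquad
1-\frac{u\ell_2}{1+\ell_2}+\frac{\eta}{1+\ell_2},\qquad
1-\frac u2+\frac\eta4 .
$$
Since $\ell_2\le2/5$, the second number exceeds the third. It exceeds the first by at least $3\eta/14-\sigma\delta^2>0$. Thus $e_2/p_2$ satisfies Eq. (2), with strict inequality for $y=1$. As in the proof of Proposition 3.1, all EM solutions have the same $\widehat\Phi$, so all have $\widetilde w_1=0$.

(c) Take $\sigma=1/5$ and $n_p=n_q=n:=\lceil\delta^{-3}\rceil$, and let $d$ be the $\ell_1$-distance. Fix $A$, and let $(\mu',\theta)$ satisfy Eq. (3) at the sample sizes $(n/A,n/A)$. By Eq. (7), and since the $L^1$-distance between probability measures is at most $2h$,
$$
\beta(\theta)\le2h\big(p,\pi_{\mu'}(\theta)\big)+4h(\mu,\mu')/\tau=O\big(\sqrt{A/n}\big).
$$
By Eq. (14), $\omega_d(n/A,n/A)=O(\sqrt{A\delta})$, which tends to zero with $\delta$. By (a), for all small $\delta$ the error of EM equals $2$ with probability at least $0.4$. ∎
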